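# Maximization of a PSD quadratic form and the gap of general preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract** Hladík, Hartman and Zamani bound the maximum of a positive definite quadratic form on a polytope in $\mathbb R^n$ by the maximum norm of a preconditioned factor. They ask for the gap of this bound when the preconditioner need not be orthogonal. We determine the worst-case ratio between the best such bound and the true maximum, up to absolute constants. For origin-symmetric polytopes given by $m$ pairs of inequalities, $n^2\le m\le 2^n$, it has order $\theta=n^{2/3}(\log m)^{1/3}$. If the preconditioner may have $k\le n$ additional rows, the order is $\theta^3/(k+\theta)^2$. With orthogonal preconditioners only, or without symmetry, the worst-case ratio has order $n$, even with $O(n)$ facets. The main tool is an estimate of the small singular values of $\Gamma Z$ for a Gaussian matrix $\Gamma$, valid simultaneously for all $Z$ whose columns are bounded in the $\ell_1$-norm.

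**Keywords** Convex quadratic form · Upper bound · Maximum norm · Preconditioning · Parallelotope · Random polytope

## 1 Introduction

We study upper bounds on the value

$$f^*=\max\ x^TAx\ \text{ subject to } x\in\mathcal M,$$

where $\mathcal M\subset\mathbb R^n$ is a bounded full-dimensional polyhedron, $n\ge2$, and $A=G^TG$ with $G\in\mathbb R^{n\times n}$ nonsingular. Hladík, Hartman and Zamani [10] estimate $f^*$ by

$$n\cdot\max_{x\in\mathcal M}\|BGx\|_\infty^2,\tag{1}$$

which is computable by linear programming. Let $g^*$ be the least value of (1) over orthogonal matrices $B$. They prove $f^*\le g^*\le nf^*$. They also introduce a larger class of square preconditioners, namely the case $k=0$ of

$$\mathcal B_k:=\{B\in\mathbb R^{(n+k)\times n};\ \|x\|_2\le\sqrt n\,\|Bx\|_\infty\ \ \forall x\in\mathbb R^n\}.$$

Their third open problem asks for the gap of the resulting bounds. Denote by $b_k^*$ the infimum of (1) over $\mathcal B_k$, so that $f^*\le b_k^*\le b_0^*\le g^*$.

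**Main result.** Let $\rho_k(n,m)$ be the supremum of $b_k^*/f^*$ over all positive definite $A$ and all bounded sets of the form

$$\mathcal M=\{x\in\mathbb R^n;\ |v_j^Tx|\le1,\ j=1,\dots,m\}.\tag{2}$$

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $0\le k\le n$, $2n\le m\le2^n$ and $\theta:=n^{2/3}(\log m)^{1/3}$. If $m\ge n^2$, then*

$$c\,\frac{\theta^3}{(k+\theta)^2}\le\rho_k(n,m)\le C\,\frac{\theta^3}{(k+\theta)^2}.$$

*If $m<n^2$, the same holds with $c/\log n$ in place of $c$.*

Thus the gap of general preconditioning has order $\theta$, and adding up to $\theta$ rows does not change this order. Geometrically, for $n^2\le m\le 2^n$ every polytope (2) lies in a parallelotope whose diameter is $O(n^{1/3}(\log m)^{1/6})$ times its own, and this order is optimal. In Sect. 4.2 we show that the ratio can have order $n$ if $B$ must be orthogonal or if $\mathcal M$ is not symmetric.

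**Earlier work.** The upper estimate combines known tools: the semidefinite bound of Nemirovski, Roos and Terlaky [13], spectral sparsification [1,2], and the selection and completion argument used by Giannopoulos [7] and Youssef [18]. Our main contribution is the matching lower estimate.

The closest lower estimates concern the Banach–Mazur distance $\Delta$ of Gaussian polytopes to the cube. They are due to Szarek [16], who used small singular values for this purpose, Tikhomirov [17], Friedland [3–5] and Hmadi (see [4]). For these polytopes, with $m\ge n^2$ polynomial in $n$, a distance $\Delta$ forces a gap of order at least $\Delta^2(\log m)/n$. Friedland, Naor and Youssef [6] proved that $\Delta=O(n^{2/3})$ for all symmetric convex bodies. This deduction therefore cannot give an exponent above $1/3$, whereas Theorem 1 gives $2/3$.

To reach this exponent we control individual singular values (Theorem 2). The proof uses Maurey's random rounding [14], which was also applied to Gaussian polytopes in [3]. We weight each rounded matrix by its Gram determinant, and this avoids any logarithmic loss.

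**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. No constant is optimized. We write $M_{*i}$ for the $i$th column of $M$, $M_{-J}$ for $M$ without the columns indexed by $J$, and $\|M\|_F$ for the Frobenius norm. Put $D(M):=\det(M^TM)$, with $D(M)=1$ if $M$ has no columns. The eigenvalues of $M^TM$ are $\lambda_1(M)\le\lambda_2(M)\le\cdots$. The symbol $\preceq$ is the semidefinite order, $\mathbf 1$ is the vector of ones, and $\mathcal P(R):=\{x;\ \|Rx\|_\infty\le1\}$.

## 2 Upper bounds by general preconditioning

We first restate the bound in terms of enclosing polytopes.

**Lemma 1** *The value $b_k^*$ is the infimum of $\max_{x\in\mathcal P(R)}x^TAx$ over all $R\in\mathbb R^{(n+k)\times n}$ of rank $n$ with $\mathcal M\subseteq\mathcal P(R)$.*

*Proof* Given $B\in\mathcal B_k$, put $\mu:=\max_{x\in\mathcal M}\|BGx\|_\infty$ and $R:=BG/\mu$. Then $\mathcal M\subseteq\mathcal P(R)$, and $x^TAx\le n\mu^2$ on $\mathcal P(R)$. Conversely, given $R$ with maximum $\beta$, the matrix $B:=\sqrt{\beta/n}\,RG^{-1}$ belongs to $\mathcal B_k$, and (1) is at most $\beta$. □

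We use two selection theorems. Suppose that $\sum_j\alpha_ju_ju_j^T=I_n$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=\sigma$.

* **(S1)** [18, Theorem 1.1] For $0<\varepsilon<1$, one can select at least $\lfloor(1-\varepsilon)^2n\rfloor$ of the vectors $u_j$ so that all eigenvalues of their Gram matrix are at least $\varepsilon^2n/\sigma$.
* **(S2)** [2, dual set spectral–Frobenius sparsification] For each integer $N>n$ there are $\alpha_j'\ge0$, at most $N$ of them nonzero, such that $\sum_j\alpha_j'\le\sigma$ and $\sum_j\alpha_j'u_ju_j^T\succeq(1-\sqrt{n/N})^2I_n$.

**Proposition 1** *For a polytope (2) with $m\le2^n$, we have $b_0^*\le11\,\theta f^*$. For $1\le k\le n$, we also have $b_k^*\le128\,\theta^3k^{-2}f^*$.*

*Proof* After a change of variables, $A=I_n$. The semidefinite program

$$\sigma:=\min\Big\{\sum_j\alpha_j;\ \alpha\ge0,\ \sum_j\alpha_jv_jv_j^T\succeq I_n\Big\}$$

is strictly feasible. Its dual maximizes $\operatorname{tr}X$ subject to $X\succeq0$ and $v_j^TXv_j\le1$. Take a centered Gaussian vector $\xi$ whose covariance is an optimal $X$. Since $\mathbb E\exp((v_j^T\xi)^2/4)\le\sqrt2$, we obtain the estimate (cf. [13])

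$$\sigma=\mathbb E\|\xi\|_2^2\le f^*\,\mathbb E\max_j(v_j^T\xi)^2\le8f^*\log m.$$

For an optimal $\alpha$, put $u_j:=(\sum_i\alpha_iv_iv_i^T)^{-1/2}v_j$.

Apply (S1) with $\varepsilon:=\theta/n<1$. The Gram matrix of the selected vectors $v_j$ dominates that of the selected $u_j$. Let $E$ be the span of the selected $v_j$. If $x$ satisfies the selected constraints, then its projection to $E$ has squared length at most $\sigma/\varepsilon^2$.

For each vector $p$ of an orthonormal basis of $E^\perp$, add the constraint $|p^Tx|\le\max_{z\in\mathcal M}p^Tz$. Its right-hand side is at most $\sqrt{f^*}$. We now have $n$ pairs of inequalities, and $\dim E^\perp\le2\varepsilon n+1$. By Lemma 1,

$$b_0^*\le\sigma/\varepsilon^2+(2\varepsilon n+1)f^*\le11\,\theta f^*.$$

For $k\ge1$, keep the constraints selected by (S2) with $N=n+k$. They imply $\|x\|_2^2\le\sigma(1-\sqrt{n/N})^{-2}\le16\sigma n^2/k^2$. □

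This proves the upper estimate in Theorem 1. Both selection theorems have greedy proofs. Hence the preconditioner comes from one semidefinite program, one greedy selection and at most $n$ linear programs.

## 3 Small singular values

In this section, $m\ge n\ge5$, and $\Gamma\in\mathbb R^{n\times m}$ has independent standard Gaussian entries.

**Theorem 2** *There is an absolute constant $K\ge1$ such that the following holds with probability at least $1-2^{-n}$. For every $Z\in\mathbb R^{m\times n}$ with $\sum_i\|Z_{*i}\|_1^2\le n$ and every $y$ with*

$$Kn^{1/3}(\log m)^{2/3}\le y\le n,\tag{3}$$

*at least $\sqrt{ny}/K$ of the numbers $\lambda_i(\Gamma Z)$ are at most $3y$.*

Note that $Z$ may depend on $\Gamma$. We first treat matrices with a short integer description. Then we round an arbitrary $Z$ to such a matrix while nearly preserving the lower end of the spectrum. For fixed $y>0$, we measure that end by

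$$\pi_i(Y):=\frac{y}{\lambda_i(Y)+y},\qquad\nu(Y):=\sum_{i=1}^n\pi_i(Y).$$

### 3.1 Integer matrices

Let $h\ge n$ be an integer. Call a matrix *$h$-simple* if a positive scaling of its columns turns it into an integer matrix whose entries have absolute values summing to at most $h$.

**Lemma 2** *With probability at least $1-2^{-n}$, the following holds for all $h\ge n$ and $0\le j<l\le n$. Let $M\in\mathbb R^{m\times(n-j)}$ be $h$-simple with linearly independent columns, and let $M'$ consist of $n-l$ of them. Then $D(\Gamma M)>0$, and*

$$\chi:=\frac{D(\Gamma M)/D(M)}{D(\Gamma M')/D(M')}$$

*satisfies*

(i) $\chi\le\big(2l+20h(\log m)/(l-j)\big)^{l-j}$;

(ii) $e^{-q}\le\chi\,j!/l!\le e^q$ *for every positive integer $q$ with $q\le j$, $l\le2000q$ and $q^2\ge10^6h\log m$.*

*Proof* Scaling columns does not change $\chi$. For given $h$ there are thus at most $n2^n(2mn+1)^h\le m^{4h}$ pairs $(M,M')$ to consider. Fix one, and orthonormalize the columns of $M$, starting with those of $M'$. This shows that $\chi$ is distributed as a product $\prod_{i=j+1}^l\chi_i^2$ of independent chi-square variables, where $\chi_i^2$ has $i$ degrees of freedom. Also, $D(\Gamma M)>0$ almost surely.

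From $\mathbb E\exp(\chi_r^2/4)=2^{r/2}$ we get

$$\mathbb P(\chi_r^2\ge2r+4x)\le e^{-x}.\tag{4}$$

Apply this to the sum of the factors, with $x=5h\log m$. By the arithmetic–geometric mean inequality, (i) fails with probability at most $m^{-5h}$.

For a positive integer $p\le i/4$, we have

$$\mathbb E(\chi_i^2)^p=i(i+2)\cdots(i+2p-2),\qquad\mathbb E(\chi_i^2)^{-p}=\frac1{(i-2)\cdots(i-2p)}.$$

Hence $\mathbb E(\chi_i^2/i)^{\pm p}\le\exp(4p^2/i)$. In (ii) we have $\sum_{i=j+1}^l1/i\le2000$, and $q\ge10^6$ because $h\ge q$. Take $p:=\lfloor q/16000\rfloor$. By Markov's inequality, (ii) fails for a given $q$ with probability at most

$$2\exp(8000p^2-pq)\le2\exp(-q^2/64000)\le2m^{-5h}.$$

The total failure probability is at most $\sum_{h\ge n}(2n+1)m^{-h}\le2^{-n}$. □

For the rest of the section, fix $\Gamma$ with the properties in Lemma 2.

**Lemma 3** *Let $Z\in\mathbb R^{m\times n}$ be $h$-simple with $\|Z\|_F^2\le4n$. Let $q\le n/2000$ be a positive integer with $q^2\ge10^6h\log m$. If $\lambda_q(\Gamma Z)>y$, then*

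$$\max\{\nu(\Gamma Z),\sqrt{ny}\}\le2001q.$$

*Proof* Consider a matrix $M$ with $n$ columns and $\lambda_q(M)>0$. For $j\ge q$, define

$$p_j(M):=\sum_{|J|=j}D(M_{-J}),\qquad r_j(M):=\frac{(j+1)p_{j+1}(M)}{p_j(M)},\qquad\tau_j(M):=\sum_{i>j}\frac1{\lambda_i(M)}.$$

We claim that

$$r_j\text{ is nonincreasing in }j,\qquad\tau_j\le r_j,\qquad r_{2q}\le2\tau_q.\tag{5}$$

By continuity, we may suppose that all $\lambda_i$ are positive. Then $p_j/D(M)$ is the $j$th elementary symmetric polynomial in the numbers $1/\lambda_i$, and monotonicity follows from Newton's inequalities. The sum of $1/\lambda_i$ outside any $j$-element set is at least $\tau_j$, which gives $(j+1)p_{j+1}\ge\tau_jp_j$. Each $(j+1)$-element set contains at least $j+1-q$ indices above $q$, which gives $(j+1-q)p_{j+1}\le\tau_qp_j$, as in [9]. This proves (5).

Put $Y:=\Gamma Z$; then (5) applies to both $Y$ and $Z$. Whenever $D(Z_{-J})>0$, let $w(J):=|J|!\,D(Y_{-J})/D(Z_{-J})$. Take two such sets $J,J'$ with sizes in $[q,1000q]$. By Lemma 2(ii), both $w(J)$ and $w(J')$ are within a factor $e^q$ of $w(J\cup J')$. Summing over $J$, we find $w_0>0$ such that

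$$w_0\,p_j(Z)\le j!\,p_j(Y)\le e^{2q}w_0\,p_j(Z),\qquad q\le j\le1000q.$$

Consequently, on each of the blocks $2q\le j<3q$ and $999q\le j<1000q$, the geometric means of $r_j(Y)$ and of $r_j(Z)/(j+1)$ differ by a factor of at most $e^2$. Monotonicity yields

$$r_{2q}(Y)\ge\frac{r_{3q}(Z)}{3e^2q},\qquad r_{1000q}(Y)\le\frac{e^2r_{3q}(Z)}{999q}\le\frac{r_{2q}(Y)}4.\tag{6}$$

By (5), $\tau_{1000q}(Y)\le\tau_q(Y)/2$. Therefore

$$\tau_q(Y)\le2\big(\tau_q(Y)-\tau_{1000q}(Y)\big)\le2000q/y,$$

and so $\nu(Y)\le q+y\tau_q(Y)\le2001q$.

Next, the Cauchy–Schwarz inequality gives $r_{3q}(Z)\ge\tau_{3q}(Z)\ge(n-3q)^2/(4n)\ge n/5$. By (5) and (6), $\tau_q(Y)\ge n/(250q)$. Comparing the two estimates of $\tau_q(Y)$, we get $ny\le5\cdot10^5q^2$. □

### 3.2 Random rounding

Fix $Z$ as in Theorem 2. Put $\kappa_i:=\lfloor\|Z_{*i}\|_1\rfloor+1$, so that $\sum_i\kappa_i^2\le4n$. Choose independent random vectors $\zeta_i$, each taking values among the signed coordinate vectors of $\mathbb R^m$, with $\mathbb E\zeta_i=Z_{*i}/\kappa_i$.

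For $0<t\le1$, define a random matrix $Z^t$ with independent columns as follows. Draw an integer $L_i\in\{\lfloor1/t\rfloor,\lceil1/t\rceil\}$ with $\mathbb E(1/L_i)=t$. Let $Z^t_{*i}$ be the sum of $\kappa_i^2L_i$ independent copies of $\zeta_i$, divided by $\kappa_iL_i$. Then

$$\mathbb EZ^t=Z,\qquad\operatorname{Cov}(Z^t_{*i})=t\operatorname{Cov}(\zeta_i),\qquad\|Z^t\|_F^2\le4n.$$

Every value of $Z^t$ is $h_t$-simple for $h_t:=\lfloor9n/t\rfloor$. It remains so if some columns are replaced by signed coordinate vectors.

For $M\in\mathbb R^{m\times n}$, put

$$\Phi(M):=\begin{pmatrix}\Gamma M\\ \sqrt y\,I_n\end{pmatrix},$$

and let $\Pi(M)$ be the orthogonal projector onto the column space of $\Phi(M)$. The lower right $n\times n$ block of $\Pi(M)$ has eigenvalues $\pi_i(\Gamma M)$. The last $n$ rows of $\Pi(M)$ have squared Frobenius norm $\nu(\Gamma M)$. The Hoffman–Wielandt and triangle inequalities therefore give

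$$\sum_i\big(\pi_i(\Gamma M)-\pi_i(\Gamma Z)\big)^2\le\|\Pi(M)-\Pi(Z)\|_F^2,\tag{7}$$

$$\big|\sqrt{\nu(\Gamma M)}-\sqrt{\nu(\Gamma Z)}\big|\le\|\Pi(M)-\Pi(Z)\|_F.\tag{8}$$

We shall use the following principle. Suppose that a function $F$ of a matrix is a positive semidefinite quadratic form in each column separately, as $D$ is. For independent random columns, $\mathbb EF$ depends only on their second moment matrices. It is linear and monotone in each of them.

Let $\xi_i$ be the vector $\Gamma(\zeta_i-\mathbb E\zeta_i)$ extended by $n$ zeros. Let $\Phi_S$ be $\Phi(Z)$ with column $i$ replaced by $\xi_i$ for each $i\in S$. The principle gives

$$\mathbb EF(\Phi(Z^t))=\sum_{S\subseteq\{1,\dots,n\}}t^{|S|}\,\mathbb EF(\Phi_S).\tag{9}$$

In particular, $P(t):=\mathbb ED(\Phi(Z^t))$ is a polynomial with nonnegative coefficients, and $P(0)>0$. Its mean degree

$$s(t):=tP'(t)/P(t)$$

is continuous on $[0,1]$, with $s(0)=0$. Write $\widehat{\mathbb E}_t$ for expectation after reweighting the law of $Z^t$ by $D(\Phi(Z^t))/P(t)$, and put $\bar\nu(t):=\widehat{\mathbb E}_t\,\nu(\Gamma Z^t)$.

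The next two lemmas bound $\bar\nu$ and $s$ in terms of each other.

**Lemma 4** *We have $\widehat{\mathbb E}_t\|\Pi(Z^t)-\Pi(Z)\|_F^2\le2s(t)$. Consequently, $\bar\nu(t)\le2\nu(\Gamma Z)+4s(t)$.*

*Proof* Put $Q:=I_{2n}-\Pi(Z)$. Apply (9) to $F(\Psi)=\det(\Psi^T(I_{2n}+\alpha Q)\Psi)$ and differentiate at $\alpha=0$. The derivative of $F(\Psi)$ is $D(\Psi)\operatorname{tr}(Q\Pi_\Psi)$, where $\Pi_\Psi$ projects onto the column space of $\Psi$.

The matrix $Q$ annihilates $n-|S|$ linearly independent columns of $\Phi_S$, so $\operatorname{tr}(Q\Pi_{\Phi_S})\le|S|$. Hence

$$P(t)\,\widehat{\mathbb E}_t\operatorname{tr}(Q\,\Pi(Z^t))\le\sum_S|S|\,t^{|S|}\,\mathbb ED(\Phi_S)=tP'(t).$$

Both $\Pi(Z^t)$ and $\Pi(Z)$ have rank $n$, so $\|\Pi(Z^t)-\Pi(Z)\|_F^2=2\operatorname{tr}(Q\,\Pi(Z^t))$. The second assertion follows from (8). □

**Lemma 5** *For $0<t\le1$ and every integer $1\le a\le n$,*

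$$s(t)\le a+\frac{8t(\bar\nu(t)+a)^2}{y}+\frac{360(\bar\nu(t)+a)\,n\log m}{ay}.$$

*Proof* The number $t^aP^{(a)}(t)/P(t)$ is the $a$th factorial moment of a nonnegative integer random variable with mean $s(t)$. Writing $x_+:=\max\{x,0\}$, we obtain from Jensen's inequality

$$(s(t)-a)_+^a\le t^aP^{(a)}(t)/P(t).\tag{10}$$

By multilinearity, $P^{(a)}(t)/a!$ is a sum over the $a$-element sets $S$. Its term for $S$ is the expectation of $D$ at the matrix $\Phi(Z^t)$ with the columns $i\in S$ replaced by $\xi_i$.

Let $M^S$ be $Z^t$ with the columns $i\in S$ replaced by $\zeta_i$. We use $\operatorname{Cov}(\zeta_i)\preceq\mathbb E\zeta_i\zeta_i^T$ and then expand the determinant in principal minors. This gives

$$\frac{P^{(a)}(t)}{a!}\le\sum_{|S|=a}\ \sum_{J:\,J\cap S=\emptyset}y^{|J|}\,\mathbb ED(\Gamma M^S_{-J}).$$

Put $U:=J\cup S$ and $\beta:=20h_t(\log m)/a$. The $\zeta_i$ are unit vectors, so $D(M^S_{-J})\le D(Z^t_{-U})$. By Lemma 2(i),

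$$D(\Gamma M^S_{-J})\le(2|U|+\beta)^aD(\Gamma Z^t_{-U});$$

if the columns of $M^S_{-J}$ are dependent, the left-hand side is zero. Each $U$ arises from $\binom{|U|}{a}$ pairs $(S,J)$. Therefore

$$\frac{t^aP^{(a)}(t)}{P(t)}\le\Big(\frac ty\Big)^a\,\mathbb E\big[\ell^a(2\ell+\beta)^a\big],\tag{11}$$

where the random integer $\ell$ has the distribution

$$\mathbb P(\ell=l)=\frac{y^l}{P(t)}\sum_{|U|=l}\mathbb ED(\Gamma Z^t_{-U}).$$

With $Y:=\Gamma Z^t$, its generating function is $\mathbb Ex^\ell=\mathbb E\det(YY^T+xyI_n)/P(t)$. Differentiation at $x=1$ gives $\mathbb E\ell=\bar\nu(t)$.

Marcus, Spielman and Srivastava [12, Sect. 4] proved that $\mathbb E\det(xI_n-\sum_iu_iu_i^T)$ has only real roots whenever the $u_i$ are independent and finitely supported. So the generating function of $\ell$ has only real roots, and $\ell$ is distributed as a sum of independent Bernoulli variables. It follows that $\mathbb E\exp(\ell-2\bar\nu(t))\le1$. Hence $\mathbb E(\ell-2\bar\nu(t))_+^{2a}\le(2a)!$, and

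$$(\mathbb E\ell^{2a})^{1/(2a)}\le2(\bar\nu(t)+a).$$

By (10), (11) and the Cauchy–Schwarz inequality,

$$s(t)-a\le\frac ty\cdot2(\bar\nu(t)+a)\big(4(\bar\nu(t)+a)+\beta\big).$$

It remains to use $th_t\le9n$. □

### 3.3 Proof of Theorem 2

Put $\delta:=10^{-9}$, and let $K$ be sufficiently large in terms of $\delta$. Define

$$d:=\max\{\nu(\Gamma Z),\sqrt{ny}\},\qquad t_0:=\delta y/d,\qquad a:=\lceil\delta d\rceil.$$

By (3),

$$K\le y\le d\le n,\qquad\frac{n\log m}{y}\le\frac{d}{K^{3/2}}.\tag{12}$$

In particular, $t_0\le1$ and $a\le2\delta d$.

Suppose that $0<t\le t_0$ and $s(t)\le d$. Lemma 4 gives $\bar\nu(t)+a\le7d$. Lemma 5 and (12) then give

$$s(t)\le2\delta d+392\,\delta d+\frac{2520\,d}{\delta K^{3/2}}\le400\,\delta d<d.$$

Since $s$ is continuous and $s(0)=0$, it cannot reach $d$ on $[0,t_0]$. Thus $s(t_0)\le400\,\delta d$. By Lemma 4, some value $Z_0$ of $Z^{t_0}$ satisfies

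$$\|\Pi(Z_0)-\Pi(Z)\|_F^2\le800\,\delta d.\tag{13}$$

Put $q:=\lfloor d/5000\rfloor\ge d/10^4$. From (8) and (13),

$$\max\{\nu(\Gamma Z_0),\sqrt{ny}\}\ge d/2>2001q.$$

From (12), $h_{t_0}\log m\le9d^2/(\delta K^{3/2})\le10^{-6}q^2$. So Lemma 3 applies to $Z_0$ and shows that $\lambda_q(\Gamma Z_0)\le y$. In other words, $\pi_i(\Gamma Z_0)\ge1/2$ for all $i\le q$.

If $\lambda_i(\Gamma Z)>3y$, then $\pi_i(\Gamma Z)<1/4$. By (7) and (13), this happens for at most $16\cdot800\,\delta d\le q/2$ of the indices $i\le q$. At least $q/2\ge\sqrt{ny}/K$ indices remain. □

## 4 Lower bounds on the gap

We need two ways of finding a long vector in $\mathcal P(R)$. The first is classical; cf. [8].

**Lemma 6** *Suppose that $R$ has at most $2n$ rows and that $\mathcal P(R)\subset\mathbb R^n$ contains the centered ball of radius $\varrho$. Then $\mathcal P(R)$ contains a point with $\|x\|_2^2\ge n\varrho^2/13$.*

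*Proof* Let $\varrho=1$. By Šidák's inequality [15], the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal P(R)$ has measure at least $0.68^{2n}$. A ball of radius $r$ has measure at most $(er^2/n)^{n/2}$. Comparing the two gives the claim. □

The second converts small singular values into a long vector, by a change of weights in the spirit of Lewis.

**Lemma 7** *Let $R\in\mathbb R^{N\times n}$ have rank $n$, where $N=n+k$, and let $\beta>0$. Suppose that for every positive definite diagonal $W$ of trace one, the matrix $S_W:=W^{1/2}RR^TW^{1/2}$ has at least $200(k+1)$ eigenvalues in $[0,\beta]$. Then $\mathcal P(R)$ contains a point with $\|x\|_2^2\ge1/(512\beta)$.*

*Proof* Take a continuous $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\beta]$ and to $0$ on $[2\beta,\infty)$. The rule

$$W_{ii}\mapsto\frac1{2N}+\frac{\psi(S_W)_{ii}}{2\operatorname{tr}\psi(S_W)}$$

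defines a continuous self-map of the set of diagonal matrices with trace one and all $W_{ii}\ge1/(2N)$. Let $W$ be a fixed point, given by Brouwer's theorem. Put $\Psi:=\psi(S_W)$ and $\omega:=\operatorname{tr}\Psi$. Then $\omega\ge200(k+1)$ and $\Psi_{ii}\le2\omega W_{ii}$.

Let $u:=W^{1/2}\Psi^{1/2}\gamma$ for a standard Gaussian vector $\gamma$. We have

$$\sqrt{\omega/\pi}\le\mathbb E\|u\|_1=\sqrt{2/\pi}\sum_i\sqrt{W_{ii}\Psi_{ii}}\le\sqrt\omega,\qquad\mathbb E\|R^Tu\|_2^2=\operatorname{tr}(\Psi S_W)\le2\beta\omega.$$

For fixed $v$, the quantity $\|u-v\|_1$ is a $1$-Lipschitz function of $\gamma$. By symmetry, its mean is at least $\mathbb E\|u\|_1\ge\sqrt\omega/2$. Gaussian concentration gives $\mathbb P(\|u-v\|_1\le\sqrt\omega/4)\le e^{-\omega/32}$.

The $k$-dimensional set $\{v\in\ker R^T;\ \|v\|_1\le5\sqrt\omega\}$ has a $(\sqrt\omega/8)$-net in the $\ell_1$-norm with at most $81^k$ points. Moreover, $81^ke^{-\omega/32}<1/4$. Using Markov's inequality twice, we find a value of $u$ that is farther than $\sqrt\omega/4$ from every net point and satisfies

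$$\|u\|_1\le4\sqrt\omega,\qquad\|R^Tu\|_2^2\le8\beta\omega.$$

Its $\ell_1$-distance from $\ker R^T$ is then at least $\sqrt\omega/8$. By linear programming duality, this distance equals $\max_{x\in\mathcal P(R)}u^TRx$. A maximizer satisfies $\sqrt\omega/8\le\sqrt{8\beta\omega}\,\|x\|_2$. □

### 4.1 Symmetric polytopes

**Proposition 2** *Let $0\le k\le n$ and $2n\le m\le2^n$. Let $A=I_n$ and $\mathcal M=\mathcal P(\Gamma^T)$, where $\Gamma\in\mathbb R^{n\times m}$ is standard Gaussian. With probability tending to one as $n\to\infty$, uniformly in $k$ and $m$, we have*

(i) $b_k^*\ge cn^2/(k+\theta)^2$;

(ii) $f^*\le2/\log m$ *if $m\ge n^2$, and $f^*\le256$ if $m=2n$.*

*Proof* (i) Put $N:=n+k$ and $y:=(200K)^2(k+\theta)^2/n$. Extend $\Gamma$ by $k$ independent Gaussian rows to a matrix $\bar\Gamma$. Assume that $\bar\Gamma$ satisfies Theorem 2, with $N$ in place of $n$. Let $R\in\mathbb R^{N\times n}$ have rank $n$ and satisfy $\mathcal M\subseteq\mathcal P(R)$.

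First, suppose that $y\le N$. Then (3) holds with $N$ in place of $n$. By linear programming duality, $R^T=\Gamma Z$ for some $Z$ with $\|Z_{*i}\|_1\le1$ for all $i$. For any $W$ as in Lemma 7, the matrix $Z':=\sqrt N\,ZW^{1/2}$ satisfies $\sum_i\|Z'_{*i}\|_1^2\le N$, and

$$N\,S_W=(\Gamma Z')^T\Gamma Z'\preceq(\bar\Gamma Z')^T\bar\Gamma Z'.$$

By Theorem 2, $S_W$ has at least $\sqrt{Ny}/K\ge200(k+1)$ eigenvalues in $[0,3y/N]$. Lemma 7 gives a point of $\mathcal P(R)$ with $\|x\|_2^2\ge N/(1536y)\ge cn^2/(k+\theta)^2$.

Second, suppose that $y>N$. Then $n^2/(k+\theta)^2\le(200K)^2$, so a constant lower bound suffices. By (4), all columns of $\Gamma$ have squared length at most $6n$ with probability at least $1-(2/e)^n$. In that case $\mathcal M$ contains the centered ball of radius $(6n)^{-1/2}$, and Lemma 6 gives a point of $\mathcal P(R)$ with $\|x\|_2^2\ge1/78$.

In both cases, (i) follows from Lemma 1.

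(ii) Each vertex of $\mathcal M$ solves a system of $n$ equations $\Gamma_{*j}^Tx=\pm1$. The solution of a fixed system is independent of the other $m-n$ columns. Hence, for a standard Gaussian variable $\gamma$ and any $r>0$,

$$\mathbb P(f^*>r^{-2})\le2^n\binom mn\,\mathbb P(|\gamma|\le r)^{m-n}.$$

For $m=2n$ and $r=1/16$, this is at most $2^{-n}$. For $m\ge n^2$, take $r^2=\frac12\log m$. Then $\mathbb P(|\gamma|>r)\ge m^{-1/3}$ for large $m$. The bound is at most $\exp(\sqrt m\log(2m)-m^{2/3}/2)$, which tends to zero. □

*Proof of Theorem 1* The upper estimate follows from Proposition 1 and $b_k^*\le b_0^*$. For the lower one we may assume that $n$ is large, since $\rho_k\ge1$ and $\theta\le n$. If $m\ge n^2$, use Proposition 2 and $\theta^3=n^2\log m$. If $m<n^2$, use $\rho_k(n,m)\ge\rho_k(n,2n)\ge cn^2/(k+\theta)^2$. □

**Remark 1** (Factorization of operators) Let $m=2n$, and let $X$ be $\mathbb R^n$ with the norm $\|\Gamma^Tx\|_\infty$. With high probability, $\|\Gamma^Tx\|_2\ge c\sqrt n\,\|x\|_2$ for all $x$. Thus the identity $X\to\ell_2^n$ has bounded $2$-summing norm $\pi_2$, and it factors through $\ell_\infty^{2n}$ with a bounded product of norms. By Proposition 2(i), this product is at least $c(n/\log n)^{1/3}$ for every factorization through $\ell_\infty^n$.

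Conversely, let $T$ be an invertible operator from any $n$-dimensional normed space to $\ell_2^n$. Run the proof of Proposition 1 with the weights from Pietsch's theorem and with $\varepsilon=n^{-1/3}$. It factors $T$ through $\ell_\infty^n$ with a product of norms at most $2n^{1/3}\pi_2(T)$. Hence the exponent $1/3$ in this estimate is optimal.

### 4.2 Boxes and nonsymmetric polytopes

A ratio $o(n)$ is guaranteed neither for orthogonal preconditioners nor for nonsymmetric sets. Both examples use Kashin's theorem [11]: for every $r$ there is an $r$-dimensional subspace $E\subset\mathbb R^{2r}$ such that

$$\|x\|_1\ge c\sqrt r\,\|x\|_2\quad\text{for all }x\in E\cup E^\perp.\tag{14}$$

**Proposition 3** *For $\mathcal M=[-1,1]^n$, there is a positive definite $A$ such that $b_0^*=f^*$ and $g^*\ge cnf^*$.*

*Proof* The equality holds for every $A$ by Lemma 1. Take $E$ from (14) with $r=\lfloor n/2\rfloor$, viewed as a subspace of $\mathbb R^n$. Let $\Pi$ be the orthogonal projector onto $E$, and put $A:=\Pi+\varepsilon^2(I_n-\Pi)$ with $0<\varepsilon\le1$. Then $f^*\le n$.

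For orthogonal $B$, the rows $u_i^T$ of $BG$ satisfy $\sum_iu_iu_i^T=A$. The value (1) equals $n\max_i\|u_i\|_1^2\ge\sum_i\|u_i\|_1^2$. By (14) and the triangle inequality,

$$\Big(\sum_i\|u_i\|_1^2\Big)^{1/2}\ge c\sqrt r\Big(\sum_i\|\Pi u_i\|_2^2\Big)^{1/2}-\sqrt n\Big(\sum_i\|u_i-\Pi u_i\|_2^2\Big)^{1/2}\ge cr-\varepsilon n.$$

Choose $\varepsilon$ to be a small absolute constant. □

**Proposition 4** *There is an $n$-dimensional polytope with at most $2n+1$ facets such that, for $A=I_n$, we have $b_k^*\ge cnf^*$ for all $0\le k\le n$.*

*Proof* Take $E$ from (14) with $r=n$, and identify it isometrically with $\mathbb R^n$. Let

$$\mathcal M:=\{x\in E;\ x\le\mathbf 1,\ \mathbf 1^Tx\ge-2n\}.$$

Its points satisfy $\|x\|_1\le6n$, so $f^*\le Cn$.

Let $u\in E$ be a unit vector, and let $\omega$ be the width of $\mathcal M$ in direction $u$. Apply linear programming duality to the objectives $u$ and $-u$. It gives vectors $a,a'\ge0$ and numbers $\alpha,\alpha'\ge0$ such that

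$$a-\alpha\mathbf 1-u\in E^\perp,\qquad a'-\alpha'\mathbf 1+u\in E^\perp,\qquad\omega=\mathbf 1^T(a+a')+2n(\alpha+\alpha').$$

The vector $z:=a+a'-(\alpha+\alpha')\mathbf 1$ lies in $E^\perp$, and $\|z\|_1\le\omega$. Nonnegativity gives $\|a\|_2\le\|a+a'\|_2$. Hence, by (14),

$$1\le\|a-\alpha\mathbf 1\|_2\le\|z\|_2+2(\alpha+\alpha')\sqrt{2n}\le C\omega/\sqrt n.$$

Every symmetric slab containing $\mathcal M$ therefore contains the centered ball of radius $c\sqrt n$. Lemmas 1 and 6 yield $b_k^*\ge cn^2$. □

## 5 Conclusion

We determined the worst-case gap of the generally preconditioned bound from [10]. It has order $n$ for general polytopes, even with $2n+1$ facets. For origin-symmetric polytopes with $m$ pairs of inequalities and $n^2\le m\le2^n$, it has order $n^{2/3}(\log m)^{1/3}$. In the latter case, passing from $n$ to $2n$ rows lowers it to order $\log m$. This suggests that practical methods should use rectangular preconditioners.

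Two questions remain. First, for $2n\le m<n^2$ our estimates differ by a factor $\log n$, and we have no lower estimate for $n<m<2n$. Second, the hard symmetric instances are random, and an explicit construction would be of interest.
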